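# Optimal Spectral Error Bounds for Physics-Informed Neural Networks on Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Huang and Protopapas bounded the error of a neural network solution of a linear ODE by its residual. Their scalar bound needs only the real parts of the characteristic roots. Their bound for systems also contains the condition number of a Jordan basis, which can blow up while the error stays bounded. We determine the optimal convolution bound for systems in terms of the real parts $\lambda_1,\dots,\lambda_n$ of the eigenvalues and the logarithmic norm $\nu$. One explicit triangular matrix is the worst case at all times, whatever the imaginary parts and the Jordan structure. For stable systems with $\nu\ge0$, a residual of size $\varepsilon$ causes an error of at most $\varepsilon\nu^{-1}[\prod_k(1+2\nu/\lambda_k)-1]$, read as $2\varepsilon\sum_k1/\lambda_k$ at $\nu=0$. This closed form is within a factor of two of the worst case. We also find the exact constant relating the error to the integrated squared residual.

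## 1 Introduction

A physics-informed neural network (PINN) is trained to make the residual of a differential equation small. The residual can be evaluated, but the quantity of interest is the error. A useful certificate converts one into the other through a few characteristics of the equation.

Liu, Huang and Protopapas [1] gave such certificates for linear ODEs whose residual is at most $\varepsilon$. For a scalar equation without exponentially growing modes, they bound the error by $O(\varepsilon t^m)$, where $m$ counts the roots on the imaginary axis. For a stable system $\mathbf u'+A\mathbf u=\mathbf f$, their Euclidean bound is
$$\|\mathbf u-\mathbf u^*\|\le\sqrt n\,\operatorname{cond}(M)\Big(\max_k\sum_{j=1}^{n_k}\lambda_k^{-j}\Big)\varepsilon .\tag{1}$$
Here $M$ is a Jordan basis, and the $k$-th Jordan block has size $n_k$ and decay rate $\lambda_k$. The factor $\operatorname{cond}(M)$ is unbounded even on compact families of stable $2\times2$ matrices.

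We replace the Jordan data by one extreme eigenvalue of $A+A^*$ and obtain three results.

1. We find the smallest convolution kernel that bounds the error in terms of this number and the individual decay rates. The scalar bound of [1] is a limiting case.
2. We give a closed-form replacement for (1) that is optimal within a factor of two, and an explicit $O(\varepsilon t^m)$ bound for systems.
3. We find the optimal constant for the $L_2$ norm of the residual.

Sections 2 and 3 describe the setting and earlier work. Section 4 gives the bounds, with the longer proofs in the appendices. Section 5 works out examples, and Sections 6 and 7 give conclusions and open questions.

## 2 Background

Neural solvers for differential equations go back to Lagaris et al. [3], and the name PINN to Raissi et al. [4]. The initial condition can be imposed exactly, for instance by setting $\mathbf u(t)=\mathbf u_0+t\,\mathbf{NN}(t)$. Training then minimizes a sampled version of $\int\|R\mathbf u\|^2dt$, where $R\mathbf u=\mathbf u'+A\mathbf u-\mathbf f$.

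We assume only that $\mathbf f$ is continuous and that $\mathbf u$ is $C^1$ and agrees with the exact solution $\mathbf u^*$ at $t=0$. Then
$$\mathbf u(t)-\mathbf u^*(t)=\int_0^te^{-(t-\tau)A}R\mathbf u(\tau)\,d\tau.\tag{2}$$
For a single known matrix, $\|e^{-tA}\|$ is therefore the best kernel. Our question is what can be guaranteed from the decay rates, uniformly over a family of systems.

## 3 Previous Work

The sequel [2] to [1] allows unstable systems and time-dependent residual bounds, but still uses a Jordan basis. Hillebrecht and Unger [5] work from a given exponential bound on $\|e^{-tA}\|$. Huseynov, Ahmadova and Bashirov [6] use the logarithmic norm, whose kernel $e^{\nu t}$ need not decay for a stable system. The same constants appear in Hyers–Ulam stability; see [7] for $2\times2$ systems.

When all complex eigenvalues are prescribed, it is classical that a model matrix maximizes the norm of a function of a contraction [8, 9, 10]. Lemma A.1 is a version of that fact. Model spaces were also used to avoid Jordan condition numbers in [11].

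The remaining problem is to maximize over the eigenvalues. Pták [8] solved it for the $n$-th power of an $n\times n$ contraction with given spectral radius. Davies and Simon [12] solved it for the resolvent: $A+A^*\ge0$ implies $\|A^{-1}\|\le\cot(\pi/4n)/\operatorname{dist}(0,\operatorname{spec}A)$. Their entrywise comparison fails for the exponential, as Section 4.1 shows. We know of no earlier solution for the exponential with individually prescribed real parts.

Our proof uses Sarason's interpolation theorem [13] and a nonlocal Liouville equation. For the link between such equations and holomorphic maps, see [14]. The comparison of mass concentrations in Appendix B follows the idea of fractional symmetrization in [15].

## 4 Error Bound Proof and Methodology

Vector norms are Euclidean and matrix norms are induced. Fix real numbers $\nu,\lambda_1,\dots,\lambda_n$ with $\ell_k:=\lambda_k+\nu\ge0$. Let $\mathcal A(\nu;\lambda)$ be the set of $A\in\mathbb C^{n\times n}$ such that

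- $A+A^*\ge-2\nu I$, and
- the eigenvalues of $A$ can be numbered so that the $k$-th has real part at least $\lambda_k$.

Every matrix lies in such a class: take the real parts of its eigenvalues, and let $\nu$ be the largest eigenvalue of $-(A+A^*)/2$.

For $z\in\mathbb C^n$ with $\operatorname{Re}z_k\ge0$, put $b_k=\sqrt{2\operatorname{Re}z_k}$. Livšic's triangular model $L(z)$ is the lower triangular matrix with diagonal entries $z_k$ and entries $b_jb_k$ for $j>k$. It satisfies $L+L^*=bb^T$. Define
$$A_\star=L(\ell)-\nu I=\begin{pmatrix}\lambda_1\\2\sqrt{\ell_2\ell_1}&\lambda_2\\\vdots&\ddots&\ddots\\2\sqrt{\ell_n\ell_1}&\cdots&2\sqrt{\ell_n\ell_{n-1}}&\lambda_n\end{pmatrix},\qquad\kappa(t)=\|e^{-tA_\star}\|.$$
Then $A_\star\in\mathcal A(\nu;\lambda)$, and so $\kappa(t)\le e^{\nu t}$.

Optimality below refers to the time domain $[0,\infty)$. For any network, every continuous function $\mathbf r$ occurs as a residual, by manufacturing the forcing $\mathbf f=\mathbf u'+A\mathbf u-\mathbf r$.

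### 4.1 General Systems with Constant Coefficients

**Proposition 1** Every $A\in\mathcal A(\nu;\lambda)$ satisfies $\|e^{-tA}\|\le\kappa(t)$ for all $t\ge0$. Consequently,
$$\|\mathbf u(t)-\mathbf u^*(t)\|\le\int_0^t\kappa(t-\tau)\|R\mathbf u(\tau)\|\,d\tau.\tag{3}$$
Any continuous kernel for which (3) holds throughout the class is at least $\kappa$ at every time.

**Proof** By increasing $\nu$ slightly and passing to the limit, we may assume that all $\ell_k>0$. Let $z_k$ be the eigenvalues of $A+\nu I$, so that $\operatorname{Re}z_k\ge\ell_k$. We claim that
$$e^{-\nu t}\|e^{-tA}\|\le\|e^{-tL(z)}\|\le\|e^{-tL(\operatorname{Re}z)}\|\le\|e^{-tL(\ell)}\|.\tag{4}$$
The outer inequalities are Lemmas A.1 and A.3. The middle one is the main step.

For $n=2$, the off-diagonal entry of $e^{-tL(z)}$ is $-b_1b_2\int_0^te^{-z_2(t-\tau)-z_1\tau}d\tau$. Dropping imaginary parts does not decrease the modulus of any entry. The resulting matrix is entrywise nonnegative after conjugation by $\operatorname{diag}(1,-1)$, which proves this case.

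That argument fails for $n=3$. At $t=1$, the corner entry vanishes for $z=(1,1,1)$ but not for $z=(1+i\pi,1,1-i\pi)$. The general case is proved in Appendix B.

Now (2) gives (3). For optimality, take $A=A_\star$ and concentrate the residual near $\tau=0$, along a top right singular vector of $e^{-tA_\star}$. ∎

### 4.2 Stable Systems with Bounded Residual

**Proposition 2** Let $\nu\ge0$ and all $\lambda_k>0$. Put
$$\beta(\nu;\lambda)=\frac1\nu\Big[\prod_{k=1}^n\Big(1+\frac{2\nu}{\lambda_k}\Big)-1\Big],\qquad\beta(0;\lambda)=2\sum_{k=1}^n\frac1{\lambda_k}.$$

a) If $A\in\mathcal A(\nu;\lambda)$ and $\|R\mathbf u\|\le\varepsilon$ on $[0,t]$, then $\|\mathbf u(t)-\mathbf u^*(t)\|\le\beta\varepsilon$.

b) The least constant $\beta_{\rm opt}$ with this property satisfies $\beta/2\le\beta_{\rm opt}\le\beta$.

c) For each $\nu$, the ratio $\beta_{\rm opt}/\beta$ equals $1/2$ when $n=1$, and its supremum over $n$ and $\lambda$ is $1$.

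**Proof** Part a) follows from (3) and the estimate
$$\int_0^\infty\kappa(t)\,dt\le\beta(\nu;\lambda),\tag{5}$$
which is proved in Appendix C.

For b), constant residuals show that $\beta_{\rm opt}\ge\|A_\star^{-1}\|$. Let $\nu>0$ and $Y=I+2\nu A_\star^{-1}$. Since $A_\star+A_\star^T+2\nu I=bb^T$,
$$YY^T=I+2\nu(A_\star^{-1}b)(A_\star^{-1}b)^T.$$
All singular values of $Y$ except the largest thus equal $1$. Hence $\|Y\|=\det Y=1+\nu\beta$, and $\|A_\star^{-1}\|\ge\beta/2$. The last inequality extends to $\nu=0$ by continuity.

For c), $n=1$ gives $\beta_{\rm opt}=1/\lambda_1$. In general, let $y$ be the last coordinate vector. Aligning the residual with $e^{-(t-\tau)A_\star^T}y$ and using (6) below gives
$$\beta_{\rm opt}\ge\int_0^\infty\|e^{-tA_\star^T}y\|\,dt=\int_0^\infty e^{\nu t}\|h\|_{L^2(t,\infty)}\,dt,$$
where $h$ is the last component of $e^{-tL(\ell)}b$.

Fix $\lambda_n$, set the other $\lambda_k$ equal to $2(n-1)$, and let $n\to\infty$. By (8) below and dominated convergence, the Laplace transform of $(-1)^{n-1}h$ tends to $\sqrt{2\ell_n}\,e^{-s}/(s+\ell_n)$ in $L^2(i\mathbb R)$. This is the transform of a unit vector supported in $[1,\infty)$. Therefore
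$$\liminf\beta_{\rm opt}\ge\int_0^1e^{\nu t}dt,\qquad\lim\beta=\int_0^1e^{\nu t}dt+\frac{2e^\nu}{\lambda_n}.$$
Finally let $\lambda_n\to\infty$. ∎

### 4.3 Undamped Modes and Higher-Order Equations

**Proposition 3** Let $\nu>0$ and all $\lambda_k\ge0$, with exactly $m\ge1$ of them zero. If $A\in\mathcal A(\nu;\lambda)$ and $\|R\mathbf u\|\le\varepsilon$ on $[0,t]$, then
$$\|\mathbf u(t)-\mathbf u^*(t)\|\le\frac{e^m\varepsilon}{\nu}\Big(1+\frac{2\nu t}{m}\Big)^m\prod_{\lambda_k>0}\Big(1+\frac{2\nu}{\lambda_k}\Big).$$
The exponent $m$ cannot be lowered.

**Proof** With $\eta=m/t$, we have $A+\eta I\in\mathcal A(\nu;\lambda+\eta)$. Proposition 1 and (5) give $\int_0^t\|e^{-\tau A}\|d\tau\le e^m\beta(\nu;\lambda+\eta)$, which implies the bound.

The proof of Lemma A.1 identifies $L(\ell)$ with $-d/dt$ on the solution space of a scalar ODE. So $A_\star$ has a Jordan block of size $m$ at zero, and a suitable constant residual produces an error of order $t^m$. ∎

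Proposition 1 also contains the higher-order scalar bound of [1, 2]. Take $\zeta_k=\lambda_k+i\omega_k$ and $A=L(\zeta+\nu)-\nu I$, and expand $e^{-tA}$ in the strictly triangular part of $A$. As $\nu\to\infty$,
$$(2\nu)^{1-n}\|e^{-tA}\|\to|e^{-\zeta_1t}*\dots*e^{-\zeta_nt}|.$$
The convolution is the Green's function of $\prod_k(d/dt+\zeta_k)$. In the limit, Proposition 1 bounds it by $e^{-\lambda_1t}*\dots*e^{-\lambda_nt}$, the kernel used in those papers.

### 4.4 Bounding the Error by the Loss

**Proposition 4** Let $\nu\ge0$ and all $\lambda_k>0$, and let $W$ solve $A_\star W+WA_\star^T=I$. For every $A\in\mathcal A(\nu;\lambda)$,
$$\|\mathbf u(t)-\mathbf u^*(t)\|^2\le\|W\|\int_0^t\|R\mathbf u(\tau)\|^2d\tau,$$
and no smaller constant is valid throughout the class.

**Proof** By (2) and duality, the best constant for a given $A$ is
$$\Lambda(A)=\max_{\|y\|=1}\int_0^\infty\|e^{-tA^*}y\|^2dt.$$
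We have $\Lambda(A_\star)=\|W\|$, and Appendix D shows that $\Lambda(A)\le\Lambda(A_\star)$. ∎

## 5 Worked Examples

These examples are evaluated in closed form and apply to every network. No training experiments were run.

### 5.1 A Nearly Defective System

Let $A=\begin{pmatrix}1&0\\2&1+i\delta\end{pmatrix}$ with $\delta>0$, so that $\nu=0$ and $\lambda=(1,1)$. Its spectral projections have norm $\sqrt{1+4/\delta^2}$, so every eigenbasis has $\operatorname{cond}(M)\ge2/\delta$. Here $\kappa(t)=e^{-t}(t+\sqrt{1+t^2})$.

| Method | Error bound |
|---|---|
| Jordan bound (1) | at least $2\sqrt2\,\varepsilon/\delta$ |
| Logarithmic norm [6] | $\varepsilon t$ |
| Proposition 2 | $4\varepsilon$ |
| Proposition 1 | $\varepsilon\int_0^t\kappa<3\varepsilon$ |

The constant in Proposition 4 is $1+1/\sqrt2$.

### 5.2 A Stiff System

Suppose that $\lambda_k=k^2$, as for diffusive modes. Proposition 2 gives bounds independent of the dimension:
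$$\|\mathbf u-\mathbf u^*\|\le\frac{\pi^2}{3}\varepsilon\quad(\nu=0),\qquad\|\mathbf u-\mathbf u^*\|\le\frac\varepsilon\nu\Big(\frac{\sinh\pi\sqrt{2\nu}}{\pi\sqrt{2\nu}}-1\Big)\quad(\nu>0).$$
The individual rates are essential here. A bound using only $n$, $\nu$ and the slowest rate must also cover $\lambda=(1,\dots,1)$. By Proposition 2b), it is then at least $n\varepsilon$ for $\nu=0$, and exponentially large in $n$ for $\nu>0$.

## 6 Conclusion

Given the decay rates and the logarithmic norm, the matrix $A_\star$ determines the optimal error kernel and the optimal constant for the loss. The best constant for a bounded residual lies between $\beta/2$ and $\beta$.

These are optimality statements for a class of systems. For a particular matrix with a well-conditioned Jordan basis, (1) uses other information and can be smaller.

## 7 Future Work

We have not determined $\beta_{\rm opt}$ exactly, nor whether $A_\star$ attains it. The proofs rely on an inner product and on constant coefficients. Other $p$-norms and time-dependent systems remain to be studied.

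## Appendix A: Reduction to Exponential Sums

Let all $\operatorname{Re}z_k>0$ and put $p(s)=p_z(s)=\prod_k(s+z_k)$. Let $E_z\subset L^2(0,\infty)$ be the solution space of $p(d/dt)h=0$. For $T>0$, define
$$\sigma(z)=\sigma_T(z)=\max_{h\in E_z,\ \|h\|=1}\|h\|_{L^2(T,\infty)}\in(0,1].$$
This is invariant under permutations and common imaginary shifts of the $z_k$. It does not increase when some $z_k$ are deleted.

**Lemma A.1** If $C+C^*\ge0$ and $C$ has eigenvalues $z_k$, then $\|e^{-TC}\|\le\sigma(z)$. Equality holds if $C+C^*=bb^T$.

**Proof** By Cayley–Hamilton, the components of $F(t)=(C+C^*)^{1/2}e^{-tC}y$ lie in $E_z$. Differentiating $\|e^{-tC}y\|^2$ gives
$$\|e^{-TC}y\|^2=\int_T^\infty\|F(t)\|^2dt\qquad(T\ge0).\tag{6}$$
Summing over components proves the inequality. In the rank-one case we can take $F=b^Te^{-tC}y$. Then $y\mapsto F$ is an isometry, and it is onto $E_z$ by dimension. ∎

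### A.1 Two Transform Formulas

Write $\hat h(s)=\int h(t)e^{-st}dt$ and $F^\#(s)=\overline{F(-\bar s)}$. Put
$$B=B_z=\frac{p^\#}{p},\qquad P_a(s)=\frac1{a+s}+\frac1{\bar a-s}\quad(\operatorname{Re}a>0).$$
On the imaginary axis, $P_a(ix)=2\operatorname{Re}a/|a+ix|^2$. This is the Fourier transform of the function $e_a$ equal to $e^{-at}$ for $t>0$ and to $e^{\bar at}$ for $t<0$.

The transforms of $E_z$ form the model space $\{q/p:\deg q<n\}=H^2\ominus BH^2$ of the right half-plane. For $h\in E_z$ we thus have $\hat h=B\hat w$, where $w$ is supported in $t<0$ and $\|w\|=\|h\|$. For $0<\alpha<\min\operatorname{Re}z_k$, Plancherel's theorem gives
$$\|e^{\alpha t}h\|^2=\int|B(ix-\alpha)|^2|\hat w(ix-\alpha)|^2\frac{dx}{2\pi},\qquad|B(ix-\alpha)|^2=\prod_k\Big(1+\frac{4\alpha\operatorname{Re}z_k}{|z_k-\alpha+ix|^2}\Big).\tag{7}$$

Forward substitution shows that the $k$-th component of $e^{-tL(z)}b$ has transform
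$$\frac{b_k}{s+z_k}\prod_{j<k}\frac{s-\bar z_j}{s+z_j}.\tag{8}$$

### A.2 Extremal Functions

Let $h$ attain $\sigma=\sigma(z)$, and set $g=h(\cdot+T)/\sigma$ on $t>0$. Write $\hat g=q/p$.

The adjoint of the shift $h\mapsto h(\cdot+T)$ on $E_z$ is the compression of multiplication by $e^{-Ts}$ to the model space. Sarason's theorem [13] states that some $\phi\in e^{-Ts}+BH^\infty$ has sup norm equal to the norm of this compression, here $\sigma$. We fix $\phi$ independently of $h$.

The projection of $\phi\hat g$ onto the model space is $\sigma\hat h$, while $\|\phi\hat g\|\le\sigma$. Hence $\phi\hat g=\sigma\hat h$ and $|\phi|=\sigma$ on the axis. It follows that
$$\Theta:=\frac\phi\sigma=\frac{\hat h}{\hat g}=c\prod_{j=1}^d\frac{\bar a_j-s}{a_j+s},\qquad|c|=1,\quad\operatorname{Re}a_j>0.$$
Moreover $\prod_j(a_j+s)$ divides $q$, so $d\le n-1$. Define
$$\Psi=e^{Ts}\Theta,\qquad V=\frac{\Psi'}\Psi=T-\sum_jP_{a_j},\qquad\rho=\frac{qq^\#}{pp^\#},\qquad S=\rho V.$$
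Note that $\rho\ge0$ on the axis and $\int\rho(ix)\,dx=2\pi$. The choice of $\phi$ and the identity $\Psi\Psi^\#=1$ show that, counting multiplicities,
$$\sigma\Psi-1\ \text{ vanishes at the }\bar z_k,\qquad\Psi/\sigma-1\ \text{ vanishes at the }-z_k.\tag{9}$$
Thus $H=(\Psi/\sigma-1)\rho$ is analytic and $O(|s|^{-2})$ in the closed left half-plane. Put $m_k=H(-z_k)$.

**Lemma A.2** We have
$$S=\sum_k\Big(\frac{m_k}{z_k+s}+\frac{\bar m_k}{\bar z_k-s}\Big).\tag{10}$$
There is also a smooth function $\underline\sigma\le\sigma$ near $z$, with equality at $z$, whose derivatives there are
$$\frac{\partial\log\underline\sigma}{\partial\operatorname{Re}z_k}=-\operatorname{Re}m_k,\qquad\frac{\partial\log\underline\sigma}{\partial\operatorname{Im}z_k}=\operatorname{Im}m_k.$$

**Proof** The factor $qq^\#$ cancels the poles of $V$. So the rational function $S=S^\#$ has poles only at zeros of $pp^\#$, and it vanishes at infinity.

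Suppose $z_k$ occurs $r$ times. At $-z_k$, the function $\rho$ has a pole of order at most $r$, and $\Psi/\sigma-1$ has a zero of order at least $r$. Therefore $\rho\Psi'/\Psi$ has at most a simple pole, with residue $rm_k$. This proves (10).

For $\zeta$ near $z$, the functions $\Theta q/p_\zeta$ and $q/p_\zeta$ are transforms of elements of $E_\zeta$ of equal norm. Testing the shift on this pair gives
$$\sigma(\zeta)\ge\underline\sigma(\zeta):=\frac{\operatorname{Re}\int\Psi\,|q/p_\zeta|^2dx}{\int|q/p_\zeta|^2dx}\qquad(s=ix),$$
with equality at $\zeta=z$. Differentiating there,
$$d\log\underline\sigma=-\operatorname{Re}\sum_k\int H(s)\Big(\frac{d\zeta_k}{z_k+s}+\frac{d\bar\zeta_k}{\bar z_k-s}\Big)\frac{dx}{2\pi}=-\operatorname{Re}\sum_km_k\,d\zeta_k,$$
where the last step closes the contour to the left. ∎

**Lemma A.3** Let $z=\ell$ be real. Then $d=n-1$, the maximizer is unique up to a scalar, and all $m_k>0$. The function $\sigma_T(\ell)$ is smooth in $(T,\ell)$, with $\partial_{\ell_k}\log\sigma=-m_k<0$. Finally, $\Psi$ increases from $1$ to $1/\sigma$ on $[0,\min\ell_k]$.

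**Proof** There is a real maximizer, so $\Psi$ is real on the real axis. We have
$$\Psi'=\frac{ce^{Ts}N}{\prod_j(a_j+s)^2},\qquad N:=V\prod_j(a_j+s)(\bar a_j-s),\tag{11}$$
and $N$ is an even real polynomial of degree $2d$.

By (9) and Rolle's theorem, $N$ has $n-1$ positive zeros $c_j$, counted with multiplicity. One lies in each gap between distinct $\ell_k$, and $r-1$ lie at each value repeated $r$ times. Hence $d=n-1$, and the $\pm c_j$ are all the zeros of $N$.

Now $\Theta$ determines $q$ up to a scalar, which gives uniqueness. By the isometry in Lemma A.1, the top singular value of $e^{-TL(\ell)}$ is simple and therefore smooth. Its gradient equals that of the touching minorant in Lemma A.2.

The function $S$ is a positive multiple of $\prod_j(c_j^2-s^2)/\prod_k(\ell_k^2-s^2)$. After cancellation, its zeros and poles in the variable $s^2$ strictly interlace. So the coefficients in $S=\sum_k2m_k\ell_k/(\ell_k^2-s^2)$ are positive; here equal $\ell_k$ have equal $m_k$.

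Lastly, $\Psi(0)=\pm1$, $V(0)>0$, and $\Psi'$ has no zero in $[0,\min\ell_k)$. Thus $\Psi$ moves monotonically away from zero on this interval. It ends at $1/\sigma>0$, so it starts at $1$. ∎

## Appendix B: General Case Proof of Section 4.1

We prove that $\sigma(z)\le\sigma(\operatorname{Re}z)$. A violation would force $\sigma(z)/\sigma(\operatorname{Re}z)^\theta$ to attain a maximum for some $\theta<1$. The next two lemmas rule out the first-order conditions at such a point. Throughout, $n\ge2$ and $z=\ell+i\omega$.

### B.1 Comparing Zeros

Given positive weights $m_k$, the polynomial $pp^\#\sum_km_kP_{z_k}$ is positive on the axis and has degree $2n-2$. It is therefore a positive multiple of $\prod_{j<n}(c_j+s)(\bar c_j-s)$ with $\operatorname{Re}c_j>0$. Let $c_j^0$ be the corresponding numbers for the same weights and $\omega=0$. Order both lists by increasing real part.

**Lemma B.1** The $c_j^0$ are real, and $\sum_{j\le k}\operatorname{Re}c_j\ge\sum_{j\le k}c_j^0$ for every $k<n$.

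**Proof** Let $D=\operatorname{diag}(\ell)$ and $\Omega=\operatorname{diag}(\omega)$. Let $J$ be an isometry from $\mathbb C^{n-1}$ onto the orthogonal complement of $(\sqrt{m_k\ell_k})_k$. By the complementary minor identity, our polynomial at $s=ix$ is a positive multiple of $\det Q(x)$, where
$$Q(x)=J^*\big(D^2+(x+\Omega)^2\big)J.$$
In particular, the $c_j^0$ are the eigenvalues of $\Delta=(J^*D^2J)^{1/2}$.

A monic quadratic matrix polynomial that is positive definite on $\mathbb R$ factors there as $(x-iZ)^*(x-iZ)$, with the spectrum of $Z$ in the open right half-plane [16, Ch. 12]. For $Q$, the eigenvalues of $Z$ are the $c_j$.

Choose an isometry $J_1$ with $ZJ_1=J_1Z_1$, where $Z_1$ has eigenvalues $c_1,\dots,c_k$. Write $Z_1=Y+iX$ with $X,Y$ Hermitian, and put $J_2=JJ_1$. Comparing coefficients in $J_1^*QJ_1=(x-iZ_1)^*(x-iZ_1)$ gives $X=J_2^*\Omega J_2$ and
$$Y^2+i[Y,X]=J_2^*D^2J_2+(J_2^*\Omega^2J_2-X^2)\ge J_1^*\Delta^2J_1>0.$$
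Hence $Z_1^*Y+YZ_1=2Y^2+i[Y,X]>0$, and Lyapunov's theorem gives $Y>0$.

Take an orthonormal eigenbasis $Y\xi_j=y_j\xi_j$. The commutator has zero diagonal in this basis, so
$$y_j\ge\|\Delta J_1\xi_j\|\ge\langle\Delta J_1\xi_j,J_1\xi_j\rangle.$$
The left sides sum to $\sum_{j\le k}\operatorname{Re}c_j$. By Ky Fan's principle, the right sides sum to at least $\sum_{j\le k}c_j^0$. ∎

### B.2 Comparing Concentrations

Let $f,g\ge0$ be bounded integrable functions on $\mathbb R$, with $g$ symmetric decreasing. Write $f\prec g$ if $\int_Ef\le\int_{-|E|/2}^{|E|/2}g$ for every set $E$ of finite measure. This relation is preserved by sums and has three standard properties.

1. $\Gamma(f)\prec\Gamma(g)$ for convex increasing $\Gamma$ with $\Gamma(0)=0$.
2. If $f_1\prec g_1$ and $f_2\prec g_2$, then $\int f_1f_2\le\int g_1g_2$.
3. $G*f\prec G*g$ for integrable symmetric decreasing $G\ge0$.

The first two follow from Hardy's lemma and the Hardy–Littlewood inequality [17, Ch. 2]. The third follows from the second and Riesz's rearrangement inequality [18, Ch. 3].

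A superscript $0$ now marks the objects of Section A.2 at the real point $\ell$.

**Lemma B.2** If some maximizer at $z$ has $m_k=\theta m_k^0$ for all $k$, where $\theta>0$, then $\theta\ge1$.

**Proof** We view all functions on the axis $s=ix$. By (10) and Lemma A.3, $S=\sum_km_kP_{z_k}>0$. Thus $0<V\le T$, and $\varphi=\log(T/V)$ is nonnegative, continuous and $O(x^{-2})$.

*An equation for $\varphi$.* The polynomial $N=N^\#$ defined in (11) divides $qq^\#V=pp^\#S$. So for some set $\mathcal J$ of $d$ indices,
$$\varphi(x)=\sum_{j\le d}\log|a_j+ix|^2-\sum_{j\in\mathcal J}\log|c_j+ix|^2.$$
Put $v=\sum_{j\in\mathcal J}P_{c_j}$. By Frullani's integral, $\log(|a+ix|^2/|c+ix|^2)$ is the Fourier transform of $(e_c-e_a)/|t|$. Writing a check for the inverse transform, we obtain
$$|t|\check\varphi=\check v-(T-V)^\vee.$$
With $\Gamma(y)=e^{-y}-1+y$, we have $T-V=T\varphi-T\Gamma(\varphi)$. Therefore
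$$\varphi=G*\big(v+T\Gamma(\varphi)\big),\qquad G(x)=\frac1\pi\int_0^\infty\frac{ye^{-Ty}}{x^2+y^2}\,dy.\tag{12}$$
The kernel $G$ is symmetric decreasing, with multiplier $1/(T+|t|)$ and mass $1/T$. The same equation holds for $\varphi^0$, with $v^0=\sum_{j<n}P_{c_j^0}$.

*The sources.* If $|E|=2\alpha$, then
$$\int_Ev\le4\sum_{j<n}\arctan\frac\alpha{\operatorname{Re}c_j}\le4\sum_{j<n}\arctan\frac\alpha{c_j^0}=\int_{-\alpha}^\alpha v^0.$$
The middle step uses the majorization in Lemma B.1, since $y\mapsto\arctan(\alpha/y)$ is convex and decreasing. Thus $v\prec v^0$.

*The solutions.* Iterate the right side of (12), starting from zero. The iterates stay between $0$ and $\varphi$. On that range the map contracts the sup norm by the factor $1-e^{-\|\varphi\|_\infty}<1$, so they converge uniformly to $\varphi$. The same holds for $\varphi^0$. Properties 1 and 3 apply at each step and give $\varphi\prec\varphi^0$.

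Consequently $e^\varphi-1\prec e^{\varphi^0}-1$. Each $P_{z_k}$ is a translate of $P_{\ell_k}$, so also $S\prec\theta S^0$ and $\int S=\theta\int S^0$. Since $Se^\varphi=T\rho$, property 2 yields
$$2\pi T=\int Se^\varphi\le\theta\int S^0e^{\varphi^0}=2\pi T\theta.\qquad∎$$

### B.3 Completing the Proof

We use induction on $n$; for $n=1$ both sides equal $e^{-T\ell_1}$. Suppose that $\sigma(z)>\sigma(\operatorname{Re}z)$ somewhere. For some $\theta\in(0,1)$, the function
$$\Phi(z)=\sigma(z)/\sigma(\operatorname{Re}z)^\theta$$
then has supremum greater than $1$. We show that this supremum is attained.

Take a maximizing sequence, normalized so that $z_1=\ell_1=\min_k\ell_k$. We have $\sigma(\ell)\ge e^{-T\ell_1}$. Fix $\theta'\in(\theta,1)$ and apply (7) with $\alpha=\theta'\ell_1$. Since $\|e^{\alpha t}w\|\le\|w\|$, this gives $\sigma(z)\le\big(\frac{1+\theta'}{1-\theta'}\big)^ne^{-\theta'T\ell_1}$. Hence
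$$\Phi(z)\le\min\Big\{e^{\theta T\ell_1},\ \Big(\frac{1+\theta'}{1-\theta'}\Big)^ne^{-(\theta'-\theta)T\ell_1}\Big\}.$$
So $\ell_1$ stays in a compact subset of $(0,\infty)$.

Pass to a subsequence and reorder so that $z=(z',z'')$, where $z'$ contains $z_1$ and converges, and each entry of $z''$ tends to infinity. Suppose that $z''$ is nonempty. The off-diagonal block of $e^{-TL(z)}$ is
$$-\int_0^Te^{-(T-t)L(z'')}b''\,(b')^Te^{-tL(z')}\,dt.$$
By (8), the components of $e^{-tL(z'')}b''$ are unit vectors in $L^2$. Their transforms have squared modulus $P_{z_k}(ix)\le2/|z_k+ix|$, which tends to zero locally uniformly. They therefore tend weakly to zero. The other factor converges uniformly on $[0,T]$, so the block tends to zero.

The induction hypothesis now gives
$$\sigma(z)\le\max\{\sigma(z'),\sigma(z'')\}+o(1)\le\sigma(\ell)+o(1).$$
Since $\sigma(\ell)\le1$ is bounded away from zero, $\limsup\Phi\le1$, a contradiction. Thus $z''$ is empty and $\Phi$ attains its maximum at some $z$.

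The smooth function $\log\underline\sigma(\zeta)-\theta\log\sigma(\operatorname{Re}\zeta)$ then has a local maximum at $z$. By Lemmas A.2 and A.3, $\operatorname{Im}m_k=0$ and $\operatorname{Re}m_k=\theta m_k^0$ for all $k$. Lemma B.2 gives $\theta\ge1$, a contradiction. This completes the proof of (4). ∎

## Appendix C: Proof of Equation (5)

First let $\nu>0$, so that $\nu<\min\ell_k$. We use Section A.2 at the real point $\ell$ and let $T$ vary, writing a dot for $\partial_T$. Put
$$\gamma=-\dot\sigma/\sigma\ge0,\qquad K=p(\nu)/p(-\nu)=\prod_k(1+2\nu/\lambda_k).$$
By Lemma A.3, $q$ can locally be chosen real and smooth in $T$, and $\Psi=e^{Ts}q(-s)/q(s)$. The function
$$U=\frac{\dot\Psi}\Psi=s+\frac{\dot q(-s)}{q(-s)}-\frac{\dot q(s)}{q(s)}$$
is odd. Differentiating (9) shows that $U+\gamma$ vanishes at the $-\ell_k$ and $U-\gamma$ vanishes at the $\ell_k$, with multiplicities.

Write $\rho(s)=\rho_1(s)+\rho_1(-s)$, where $\rho_1$ is the sum of the principal parts at the $-\ell_k$. The rational function $\rho U$ vanishes at infinity and has poles only at the $\pm\ell_k$. Comparing principal parts gives $\rho U=\gamma(\rho_1(-s)-\rho_1(s))$, that is,
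$$\rho\,(U-\gamma)=-2\gamma\rho_1.$$

Set $\xi(T)=\sigma\Psi(\nu)$, which lies in $(0,1]$ by Lemma A.3. Since $\Psi/\rho=e^{Ts}p(-s)/(p(s)\hat g(s)^2)$,
$$-\dot\xi=\frac{2\gamma\xi\rho_1(\nu)}{\rho(\nu)}=\frac{-\dot\sigma\,e^{\nu T}}K\cdot\frac{2\rho_1(\nu)}{\hat g(\nu)^2}.$$
In the right half-plane, $2\operatorname{Re}\rho_1$ is harmonic and $|\hat g|^2$ is subharmonic. They agree on the axis and vanish at infinity, so the last fraction is at least $1$. Integrating in $T$ gives $\int_0^\infty e^{\nu T}(-\dot\sigma)\,dT\le K$.

As $\sigma$ decreases from $1$ to $0$, Fubini's theorem gives
$$\int_0^\infty\kappa(T)\,dT=\int_0^\infty e^{\nu T}\sigma\,dT=\int_0^\infty\frac{e^{\nu T}-1}\nu(-\dot\sigma)\,dT\le\frac{K-1}\nu.$$
The case $\nu=0$ follows by Fatou's lemma as $\nu\downarrow0$. ∎

## Appendix D: Proof of the Comparison in Section 4.4

The classes increase with $\nu$ and $W$ is continuous in $\nu$, so we may assume $\nu>0$. Let $z_k$ be the eigenvalues of $C=A^*+\nu I$, with $\operatorname{Re}z_k\ge\ell_k>\nu$. By (6) and Fubini's theorem,
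$$1+2\nu\Lambda(A)\le\mathcal N(z):=\max_{h\in E_z,\ \|h\|=1}\|e^{\nu t}h\|^2,$$
with equality for $A=A_\star$. It remains to show that $\mathcal N(z)\le\mathcal N(\ell)$. We use kernel domination, as in the diamagnetic inequality.

By (7), $|B_z(ix-\nu)|^2$ is the Fourier transform of the convolution $\mu_z$ of the measures
$$\delta_0+\frac{2\nu\operatorname{Re}z_k}{\operatorname{Re}z_k-\nu}\,e_{z_k-\nu}(t)\,dt,\qquad k=1,\dots,n.$$
Both the coefficient and the modulus of the exponential decrease with $\operatorname{Re}z_k$. Hence $|\mu_z|\le\mu_\ell$.

Take a unit vector $h\in E_z$ and write $\hat h=B_z\hat w$ as in Section A.1. Define $h_1$ on $\mathbb R$ by $\hat h_1=B_\ell\widehat{|w|}$, so that $\|h_1\|=1$. With $w_\nu=e^{\nu t}w$,
$$\|e^{\nu t}h\|^2=\langle\mu_z*w_\nu,w_\nu\rangle\le\langle\mu_\ell*|w_\nu|,|w_\nu|\rangle=\|e^{\nu t}h_1\|^2.$$
The function $B_\ell$ is a constant plus the transform of an element of $E_\ell$, and $|w|$ is supported in $t<0$. So the restriction of $h_1$ to $t>0$ lies in $E_\ell$. Since $\mathcal N(\ell)\ge1$,
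$$\|e^{\nu t}h_1\|^2\le\|h_1\|^2_{L^2(-\infty,0)}+\mathcal N(\ell)\|h_1\|^2_{L^2(0,\infty)}\le\mathcal N(\ell).\qquad∎$$
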